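# A SHORT PROOF OF WEAK CONVERGENCE OF THE MALITSKY–SEMENOV ALGORITHM FOR MONOTONE LIPSCHITZ VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A short self-contained proof is given of the Malitsky–Semenov theorem on their extragradient algorithm. For a solvable variational inequality with a monotone $L$-Lipschitz mapping and a closed convex set in a Hilbert space, the iterates converge weakly to a solution for every constant step $\lambda\in(0,1/(2L))$. This range contains the original range $(0,1/(3L))$. The proof uses a shifted test point for the projection onto the half-space. The resulting inequality both reduces the descent estimate to a one-line computation and identifies the weak cluster points.*

**Keywords:** *variational inequality, monotone mapping, Popov algorithm, subgradient extragradient algorithm, Fejér monotonicity, weak convergence.*

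## PROBLEM STATEMENT

Throughout, $H$ is a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Given $C\subseteq H$ and $A:H\to H$, we write $VI(A,C)$ for the set of solutions of the problem

$$\text{find } x\in C:\quad (Ax,y-x)\ge 0\quad \forall y\in C. \tag{1}$$

Our standing assumptions are those of Malitsky and Semenov [1]:

- $C$ is closed and convex;
- $(Ax-Ay,x-y)\ge0$ and $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$, where $L>0$;
- problem (1) has a solution.

A step of the extragradient method of Korpelevich [2] and Antipin [3] costs two values of $A$ and two applications of the metric projection $P_C$. Popov [4] saved one value of $A$ by reusing the previous one:

$$\begin{cases} y_n=P_C(x_n-\lambda Ay_{n-1}),\\ x_{n+1}=P_C(x_n-\lambda Ay_n).\end{cases}$$

The subgradient extragradient method [5, 6] saves one projection onto $C$ by using a half-space in its place. Malitsky and Semenov combined the two savings and proved weak convergence for $0<\lambda<1/(3L)$ [1, Theorem 1]. Their proof has four stages: a descent inequality, obtained by estimating the cross term $(Ay_{n-1}-Ay_n,x_{n+1}-y_n)$; summation of that inequality; a separate estimate for cluster points; and two applications of Opial's lemma.

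Related methods have since received other analyses. For Popov's method, Gidel et al. [7, Lemmas 5 and 6] combine a descent inequality with a second recursion, which links $\|y_n-y_{n-1}\|$ to $\|y_{n-1}-y_{n-2}\|$. For the forward-reflected-backward method, Malitsky and Tam [8] use an energy containing an inner product of indefinite sign. They bound this energy from below and identify cluster points through the maximal monotonicity of a sum of operators. Böhm et al. [9] treat the same method as Tseng's method with a reused operator value. The step bound $1/(2L)$ is known for these related methods (see [8–10] and the account in [11, Sec. 1.1]).

The aim of this note is a simpler proof of the theorem of [1]. The original proof treats the half-space as a substitute for $C$ and follows Popov's computation. A half-space, however, admits a test point that a general convex set does not. This point gives inequality (4) below, after which it suffices to check that the Lyapunov function decreases at the *current iterate* $y_n$ instead of at a solution. That check takes one line, and (4) also identifies the cluster points. The cross term, the second recursion, the summation, and the separate cluster-point estimate are all unnecessary.

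Several ingredients are borrowed. The Lyapunov function is that of [1], with the weight $\lambda L$ replaced by $1$. Estimate (3) has a standard counterpart for Popov's method [7]. Comparing the decrease at a solution with the decrease at an intermediate point is the mechanism of the hybrid proximal extragradient method of Solodov and Svaiter [12], which Monteiro and Svaiter [13] applied to Korpelevich's method. The uniqueness argument for the cluster point is the usual one going back to Opial [14]. What we have not seen elsewhere is the use of (4) for this algorithm together with the one-step estimate (7).

## AUXILIARY STATEMENTS

We need the following textbook facts [15]. If $D\subseteq H$ is nonempty, closed, and convex, then $D$ is weakly closed, $\|P_Dx-P_Dx'\|\le\|x-x'\|$ for all $x,x'\in H$, and

$$y=P_Dx\iff y\in D\ \text{ and }\ (x-y,z-y)\le0\quad\forall z\in D. \tag{2}$$

A *weak cluster point* of a sequence is the weak limit of a subsequence. A bounded sequence in $H$ has such a point, and it converges weakly if it has only one.

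**LEMMA 1** (Minty [16]). A point $p\in C$ solves (1) if and only if $(Az,z-p)\ge0$ for all $z\in C$.

**Proof.** Necessity follows from monotonicity. For sufficiency, take $z=p+t(y-p)$ with $y\in C$ and $t\in(0,1)$, divide by $t$, and let $t\to0$. ∎

## ALGORITHM DESCRIPTION

We write the algorithm of [1] so that each iteration begins with the projection onto $C$. The generated sequences are unchanged.

**Algorithm 1**

1. Choose $x_0,y_0\in C$ and $\lambda>0$, and set $x_1=P_C(x_0-\lambda Ay_0)$.
2. For $n=1,2,\dots$, set

$$\begin{cases} y_n=P_C(x_n-\lambda Ay_{n-1}),\\ H_n=\{z\in H:\ (x_n-\lambda Ay_{n-1}-y_n,\,z-y_n)\le0\},\\ x_{n+1}=P_{H_n}(x_n-\lambda Ay_n).\end{cases}$$

The case $H_n=H$ is allowed. In [1] the computation stops when $x_{n+1}=x_n$ and $y_{n+1}=y_n=y_{n-1}$. Further iterations would then repeat the same points, so we may regard both sequences as infinite.

The next lemma extracts one inequality from the Lipschitz condition and one from monotonicity.

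**LEMMA 2.** For every $n\ge1$,

$$\|x_{n+1}-y_n\|\le\lambda L\|y_n-y_{n-1}\|, \tag{3}$$

$$(x_n-x_{n+1},\,y_n-z)\ge\lambda(Az,\,y_n-z)\quad\forall z\in C. \tag{4}$$

**Proof.** By (2), the definition of $H_n$ gives $y_n=P_{H_n}(x_n-\lambda Ay_{n-1})$. Since $P_{H_n}$ is nonexpansive and $A$ is $L$-Lipschitz, (3) follows.

Let $z\in C$. Then $z\in H_n$, by (2) for the projection onto $C$. Adding the inequalities that express $z\in H_n$ and $x_{n+1}\in H_n$, we get $x_{n+1}+z-y_n\in H_n$. With this test point, (2) for the projection defining $x_{n+1}$ reads

$$(x_n-\lambda Ay_n-x_{n+1},\,z-y_n)\le0. \tag{5}$$

This gives (4), because $(Ay_n,y_n-z)\ge(Az,y_n-z)$. ∎

## MAIN RESULT

For $n\ge1$ and every $z\in H$, put

$$\Phi_n(z)=\|x_n-z\|^2+\|x_n-y_{n-1}\|^2 .$$

**LEMMA 3.** For every $z\in VI(A,C)$ and $n\ge1$,

$$\Phi_n(z)-\Phi_{n+1}(z)\ \ge\ \Phi_n(y_n)-\Phi_{n+1}(y_n)\ \ge\ (1-4\lambda^2L^2)\,\Phi_n(y_n). \tag{6}$$

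**Proof.** Up to an additive constant, $\Phi_n-\Phi_{n+1}$ is the linear function $-2(x_n-x_{n+1},\,\cdot\,)$. The first inequality therefore says that $(x_n-x_{n+1},y_n-z)\ge0$. This holds by (4), since $z$ solves (1) and $y_n\in C$. The second follows from (3) and $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$:

$$\Phi_{n+1}(y_n)=2\|x_{n+1}-y_n\|^2\le2\lambda^2L^2\|y_n-y_{n-1}\|^2\le4\lambda^2L^2\,\Phi_n(y_n). \tag{7}$$

∎

**THEOREM 1.** Suppose that $C$ is closed and convex, $A:H\to H$ is monotone and $L$-Lipschitz, and $VI(A,C)\ne\varnothing$. If $0<\lambda<\frac1{2L}$, then the sequences $(x_n)$ and $(y_n)$ of Algorithm 1 converge weakly to the same point of $VI(A,C)$.

**Proof.** By (6), for each $z\in VI(A,C)$ the nonnegative sequence $(\Phi_n(z))$ is nonincreasing and hence convergent. Thus $(x_n)$ is bounded and, again by (6), $\Phi_n(y_n)\to0$. The latter means that $x_n-y_n\to0$ and $x_{n+1}-y_n\to0$ in norm. In particular, $(y_n)$ is bounded and $\|x_n-x_{n+1}\|\to0$.

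Let $x_{n_k}\to p$ weakly. Then $y_{n_k}\to p$ weakly, so $p\in C$. Along this subsequence, (4) gives in the limit $0\ge\lambda(Az,p-z)$ for all $z\in C$. By Lemma 1, $p\in VI(A,C)$.

If $p$ and $q$ are weak cluster points of $(x_n)$, then both are solutions, so the sequence

$$\Phi_n(p)-\Phi_n(q)=2(x_n,q-p)+\|p\|^2-\|q\|^2$$

converges. Computing its limit along the two subsequences gives $(p,q-p)=(q,q-p)$, that is, $p=q$. Hence $(x_n)$ converges weakly to a solution, and $(y_n)$ has the same weak limit. ∎

The following comments are not needed for the proof.

**Comment 1.** In the Hilbert space $H\times H$, put $w_n=[x_n,\,x_n-y_{n-1}]$. Then $\Phi_n(z)=\|w_n-[z,0]\|^2$. Under the assumptions of Theorem 1, $(w_n)$ is therefore Fejér monotone with respect to $D=VI(A,C)\times\{0\}$: its distance to each point of $D$ is nonincreasing. The set $D$ is closed and convex by Lemma 1, and $w_n\to[p,0]$ weakly, where $p$ is the weak limit of $(x_n)$.

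If a sequence is Fejér monotone with respect to a nonempty closed convex set and converges weakly to a point of that set, then its projections onto the set converge strongly to that point [15, Corollary 5.8]. Hence $P_{VI(A,C)}x_n\to p$ strongly. This is the supplementary property (10) of [1], which is proved there by a separate computation.

**Comment 2.** The product space also explains why the proof is short. Let $N_C$ denote the normal cone operator of $C$, let $T=(A+N_C)\times N_{\{0\}}$, and let $v_n=[y_n,0]$. Relations (5) and (7) become

$$w_n-w_{n+1}\in\lambda Tv_n,\qquad \|w_{n+1}-v_n\|\le2\lambda L\,\|w_n-v_n\|.$$

For $\lambda<1/(2L)$, Algorithm 1 is thus an instance of the method of [12] in $H\times H$, with relative error $2\lambda L$ and with no enlargement of the operator.

To summarize, Theorem 1 of [1] holds under its original assumptions on $A$ and $C$, with the step bound $1/(3L)$ relaxed to $1/(2L)$. The proof rests on inequalities (3) and (4) and on basic properties of projections and weak convergence. We make no claim that the bound $1/(2L)$ is the largest possible for Algorithm 1.
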